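# Agnostic Fitting of Metric Graphs with Few Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many methods of unsupervised learning explain a table of dissimilarities by a tree with hidden vertices. The best such fit in the maximum norm can be approximated within a factor of 3 [2]. We study the same problem for graphs with at most $\beta$ independent cycles, making no assumption on the data. For every fixed $\beta$ and $\delta>0$ we give a polynomial-time $(5+\delta)$-approximation. When $\beta$ is part of the input, achieving any finite ratio is NP-hard, but a constant ratio is attainable in polynomial time with $O(\beta^2\log^2 n)$ cycles. We also obtain an 18-approximation of the nearest graph in Gromov-Hausdorff distance, where earlier ratios grow linearly with $\beta$.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; G.2.2 [Discrete Mathematics]: Graph Theory

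**General Terms:** Algorithms, Theory

**Keywords:** Agnostic learning, numerical taxonomy, latent structure, metric graph

## 1. INTRODUCTION

### Motivation

A learner often sees its objects only through pairwise dissimilarities, such as differences between genomes or delays between hosts. A classical model for such data places the objects in a weighted tree whose other vertices are unobserved. Real data never follow this model exactly, so the useful guarantees are *agnostic*: they compare the error of the output with that of the best model in the class. Tree-fitting methods with such guarantees are central to hierarchical clustering [7] and also underlie robust learning of tree Ising models [4].

Some data sets, however, contain a few essential loops. Lineages hybridize, communication networks have redundant links, and cell populations cycle as well as differentiate. A single long loop makes every tree a poor model. The natural remedy is to give the learner a budget of cycles.

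### Fitting Problem

Given dissimilarities on $n$ objects and a budget $\beta$, we seek a weighted graph with at most $\beta$ independent cycles, and a placement of the objects in it, that minimizes the largest error on any pair. The graph may have arbitrarily short edges, many leaves, and long edges that carry no data. Its topology is then generally not identifiable. Moreover, estimating each edge separately lets errors add up along a path. To our knowledge, no approximation guarantee for this problem was known for any $\beta\ge1$.

### Results

We show that the approximation ratio need not depend on the number of cycles. For fixed $\beta$ we obtain ratio $5+\delta$ without exceeding the budget. For unbounded $\beta$ we prove that respecting the budget is NP-hard at every ratio, while a hypothesis with $O(\beta^2\log^2n)$ cycles and constant ratio can be found in polynomial time. The first algorithm also handles the Gromov-Hausdorff loss, which yields an oracle inequality for learning a graph from samples of an arbitrary compact space.

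### Related Work

For $\beta=0$, Agarwala *et al.* [2] obtained ratio 3, building on the ultrametric algorithm of Farach *et al.* [10]. Our Lemma 2 is their technique. Cohen-Addad *et al.* [7] obtained a constant ratio for the total error. Results that allow cycles usually assume more structure, such as exact cactus metrics [11], circular split networks [14], or large girth with correlation decay [3]. Carpenter *et al.* [5] study multiplicative distortion for embedding unweighted graphs into subdivisions of a fixed graph. Winkler [15] proved that minimizing the total length of an exact realization is NP-hard.

In geometric inference, Aanjaneya *et al.* [1] recover a densely sampled graph whose edges are long compared with the noise. They obtain its edges and vertices as connected components of auxiliary graphs on the data, a device that we use with a different adjacency rule in Section 5.6. Chazal and Sun [6] use Reeb graphs and prove Gromov-Hausdorff bounds that grow with the number of cycles. Mémoli and Okutan [13, Theorem 1.2] show that a finite Reeb graph of a geodesic space $X$ is within a factor $16\beta+12$ of the best graph with $\beta$ cycles, provided that $\beta\ge\beta_1(X)$. They ask for a construction with a larger but controlled number of cycles. Theorem 2 gives an algorithmic answer for every budget, although it is much slower than computing a Reeb graph.

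Finally, Section 5.5 represents hidden vertices by functions on the data, as in the theory of tight spans [9].

## 2. PRELIMINARIES

*Definition 1.* A *metric graph* $G$ is a finite connected multigraph whose edges are intervals of given lengths, equipped with the shortest-path distance $d_G$. Its *number of cycles* is $\beta_1(G)=|E|-|V|+1$. Edges of length zero are contracted, which never increases $\beta_1$.

*Definition 2.* Let $(A,D_A)$ and $(B,D_B)$ be sets with dissimilarities. A *correspondence* is a relation $R\subseteq A\times B$ that projects onto both factors. Its *distortion* is the supremum of $|D_A(a,a')-D_B(b,b')|$ over $(a,b),(a',b')\in R$. For metric spaces, $d_{GH}$ is half the infimum of the distortions.

We say that $x\in G$ *separates* $a$ from $b$ if every path from $a$ to $b$ contains $x$. This includes the cases $x=a$ and $x=b$. Distances to such a point can be read from distances to $a$ and $b$.

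**LEMMA 1.** *If $x$ separates $a$ from $b$, then for all $w\in G$,*
$$d_G(x,w)=\max\{d_G(a,w)-d_G(a,x),\ d_G(b,w)-d_G(b,x)\}.$$

PROOF. Both terms are at most $d_G(x,w)$. A geodesic from $a$ to $w$ followed by a geodesic from $w$ to $b$ contains $x$. Whichever of the two contains $x$ gives equality. □

In a rooted tree, the *height* of a point is its distance to the root.

**LEMMA 2 (after [2, 10]).** *Let $D$ be a dissimilarity on a finite set $C$, let $\hat h:C\to\mathbb R_{\ge0}$, and let $\tau=\varepsilon+2\sigma$. Suppose that $C$ can be placed in a rooted tree with distances within $\varepsilon$ of $D$ and heights within $\sigma$ of $\hat h$. From $D,\hat h,\tau$ one can compute, in polynomial time, a placement in a rooted tree with heights exactly $\hat h$ and distances within $\tau$ of $D$.*

PROOF. For $y\ne z$ set
$$w(y,z)=\max\{0,(\hat h_y+\hat h_z-D(y,z)-\tau)/2\}.$$
Let $m(y,z)$ be the maximum, over chains of distinct points from $y$ to $z$, of the smallest $w$ along the chain. These values can be read from a maximum spanning tree. Declare failure if some $m(y,z)$ exceeds $\min\{\hat h_y,\hat h_z\}$. Otherwise take a segment $[0,\hat h_y]$ for each $y$, place $y$ at its far end, and glue the segments of $y$ and $z$ along $[0,m(y,z)]$. Since $m(y,z)\ge\min\{m(y,x),m(x,z)\}$, the result is a rooted tree with distances $\hat h_y+\hat h_z-2m(y,z)$. These are at most $D(y,z)+\tau$ because $m\ge w$.

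In the assumed tree, give each $y$ height $\hat h_y$ by moving it towards the root or out along a new edge. All distances are then within $\tau$ of $D$. Let $m^*(y,z)$ be the height at which the root paths of $y$ and $z$ diverge. Then $m^*\ge w$, and $m^*$ satisfies the same chain inequality, so $m\le m^*$. Hence the construction does not fail, and its distances are at least $D(y,z)-\tau$. □

## 3. PROBLEM DEFINITION

The input is a set $Y$ of $n\ge2$ points and a symmetric function $D:Y\times Y\to\mathbb Q_{\ge0}$ that vanishes on the diagonal. We do not assume the triangle inequality. A *fit* is a metric graph $G$ together with a map $f:Y\to G$, and its *error* is
$$\max_{y,z\in Y}|d_G(f(y),f(z))-D(y,z)|.$$
For $\beta\ge1$, let $\mathrm{opt}_\beta(D)$ be the least error of a fit with $\beta_1(G)\le\beta$. Let $\mathrm{dis}_\beta(D)$ be the infimum of the distortions of correspondences between $(Y,D)$ and such graphs.

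The first optimum is attained. Indeed, we may assume that $f$ maps to vertices and that all other vertices have degree at least three, so that there are $O(n+\beta)$ edges. Fix the combinatorial graph and one simple path for each pair. Minimize $\varepsilon$ over nonnegative edge lengths, subject to the chosen path having length at most $D(y,z)+\varepsilon$ and all simple paths for that pair having length at least $D(y,z)-\varepsilon$. This gives finitely many linear programs with coefficients $0,\pm1$. By Cramer's rule, $\mathrm{opt}_\beta(D)$ is either zero or at least $2^{-p}$, where $p$ is a polynomial in $\beta$ and the input size.

## 4. OVERVIEW OF ALGORITHMS AND GUARANTEES

A graph with few cycles consists of a small core with trees hanging from it. Our first algorithm searches for the core, together with a few data points from which every other point can be located by Lemma 1.

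*Definition 3.* A *frame* consists of a metric graph $K$ with $\beta_1(K)\le\beta$, a vertex $o$, and a nonempty union $Z$ of vertices and closed edges. The vertices in $Z$ are called *posts*. Each post $v$ carries a point $a_v\in Y$ and a number $\eta_v\ge0$. A *position* is a pair $(x,h)\in Z\times\mathbb R_{\ge0}$.

A position describes a point hanging at height $h$ above $x$. Fix $y_0\in Y$. For a tolerance $\varepsilon\ge0$ and an integer $N\ge2$, put
$$\kappa=\frac{N+1}{N-1},\qquad \tau=(1+4\kappa)\varepsilon=\Big(5+\frac8{N-1}\Big)\varepsilon .$$

**Algorithm 1** Fitting to a Frame

**Require:** $D$, $\varepsilon$, $N$ and a frame.
**Ensure:** A fit with at most $\beta$ cycles and error at most $\tau$, or failure.

1. For each $y\in Y$ and each post $v$, compute
$$P_y(v)=\max\{D(a_v,y)-\eta_v,\ D(y_0,y)-d_K(o,v)\}.$$
Call $(x,h)$ *admissible* for $y$ if $|h+d_K(x,v)-P_y(v)|\le\varepsilon$ for all posts $v$.
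2. Make each point its own cluster.
3. Choose an admissible position $(\hat x_y,\hat h_y)$ for every $y$, with $\hat x_y$ constant on each cluster. Fail if this is impossible.
4. If some $y,z$ in different clusters satisfy $\hat h_y+\hat h_z+d_K(\hat x_y,\hat x_z)>D(y,z)+\tau$, merge their clusters and return to step 3.
5. Apply the construction of Lemma 2 to each cluster, with heights $\hat h$ and tolerance $\tau$. Attach the root of the resulting tree to $K$ at the cluster's point $\hat x$.
6. Return the fit $(\hat G,\hat f)$ if its error is at most $\tau$. Otherwise fail.

We will show that some frame succeeds and that a limited number of frames suffices to find one.

**THEOREM 1 (PROPER FITTING).** *Let $0<\delta\le1$ and $k=\beta/\delta$. A fit with at most $\beta$ cycles and error at most $(5+\delta)\,\mathrm{opt}_\beta(D)$ can be computed in time $2^{O(k^2)}n^{O(k)}$ times a polynomial in the input size.*

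**THEOREM 2 (GROMOV-HAUSDORFF FITTING).** *Suppose that $D$ is positive off the diagonal. In time $2^{O(\beta^2)}n^{O(\beta)}$ times a polynomial in the input size, one can compute a graph $\hat G$ with at most $\beta$ cycles and a correspondence between $(Y,D)$ and $\hat G$ of distortion at most $18\,\mathrm{dis}_\beta(D)$.*

Our second algorithm avoids the search for the core. It covers the data greedily by tree-like sets, each described by at most six data points, and joins these sets by a small number of edges.

**THEOREM 3 (POLYNOMIAL-TIME FITTING).** *There is a polynomial-time algorithm with input $D$ and $\varepsilon$ such that, whenever $\mathrm{opt}_\beta(D)\le\varepsilon$, it returns a fit with error at most $151\varepsilon$ and $O(\beta^2\log^2n)$ cycles. It does not need to know $\beta$.*

One cannot have both the cycle budget of Theorem 1 and the running time of Theorem 3, unless P = NP.

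**THEOREM 4 (HARDNESS).** *Given $D$ and $\beta$, it is NP-hard to decide whether $\mathrm{opt}_\beta(D)=0$. Hence proper fitting within any finite ratio is NP-hard.*

Theorems 1–3 are proved in the next section, and Theorem 4 in Appendix A.

## 5. ANALYSIS AND PROOFS

Throughout this section, $(G,f)$ is a fit with at most $\beta$ cycles and error at most $\varepsilon$. We write $d$ for $d_G$, and write $y$ for $f(y)$ when no confusion can arise.

### 5.1 Decomposing the hidden graph

Make $o=f(y_0)$ a vertex and repeatedly delete leaves other than $o$. Call what remains the *core* $K$. The rest of $G$ consists of trees, each attached to $K$ at one point. Thus each $y$ has a *foot* $x_y$, its nearest point in $K$, and a height $h_y=d(y,x_y)$. We have
$$d(y,z)\le h_y+h_z+d_K(x_y,x_z),\quad\text{with equality if }x_y\ne x_z. \tag{1}$$

Suppose that $K$ is not a point. Take as its vertices $o$ and the points of degree at least three. Since $\sum_v(\deg v-2)=2\beta_1(K)-2$, there are at most $2\beta$ vertices and $3\beta$ edges. Cut every edge at its midpoint to obtain at most $6\beta$ *arcs*. Each arc is a geodesic, because any other simple route between its ends traverses the other half of the edge. If $K$ is a point, we regard it as one arc.

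We now define the *hidden frame*. For each arc that contains feet, let $J$ be the smallest subinterval containing them. Divide $J$ into $N$ equal closed parts. Discard the parts without feet, and shrink each remaining part to the smallest interval containing its feet. Call the resulting intervals *pieces*, and let $Z$ be the union of all pieces.

Subdivide $K$ at the ends of all arcs and pieces. The posts are exactly the ends of the pieces, so each post $v$ is the foot of some $a_v\in Y$. Put $\eta_v=h_{a_v}$. This frame has $O(\beta N)$ vertices and edges, and $Z$ contains every foot.

### 5.2 Placing the points

The next lemma says that distances to the posts determine a position stably, however short the edges of $K$ may be.

**LEMMA 3.** *Let $(x,h)$ and $(\hat x,\hat h)$ be positions in the hidden frame. Put $g=h+d_K(x,\cdot)$ and $\hat g=\hat h+d_K(\hat x,\cdot)$. If $|g-\hat g|\le\gamma$ at all posts, then*
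$$|h-\hat h|+d_K(x,\hat x)\le\kappa\gamma .$$

PROOF. We have $\hat g(x)-g(x)=\hat h-h+d_K(x,\hat x)$. By symmetry it suffices to bound this quantity by $\kappa\gamma$. This is immediate if $x$ is a post.

Otherwise $x$ is interior to a piece $[v,w]$ of length $\ell$, cut from an interval $J=[u,u']$ of length $L\ge N\ell$. The points $u,v,w,u'$ are posts, listed in order along $J$. Since $J$ is a geodesic,
$$g(x)=g(v)-d_K(v,x)=g(w)-d_K(w,x).$$
If $\hat g(x)$ equals $\hat g(v)-d_K(v,x)$ or $\hat g(w)-d_K(w,x)$, then $\hat g(x)-g(x)\le\gamma$ and we are done.

On $J$ the function $\hat g$ has slopes $\pm1$. It decreases and then increases if $\hat x\in J$, and it increases and then decreases otherwise. Either phase may be empty. So one of the two equalities holds unless $\hat g$ has a peak strictly between $v$ and $w$.

In that remaining case, $\hat g-g$ has slope $2$ on $[u,v]$ and slope $-2$ on $[w,u']$. Its values at the posts lie in $[-\gamma,\gamma]$, so each of these intervals has length at most $\gamma$. Therefore $(N-1)\ell\le L-\ell\le2\gamma$. Finally, $\hat g-g$ is 2-Lipschitz and $x$ is within $\ell/2$ of a post, so $\hat g(x)-g(x)\le\gamma+\ell\le\kappa\gamma$. □

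**LEMMA 4.** *On the hidden frame Algorithm 1 succeeds, and every position that it chooses satisfies*
$$|h_y-\hat h_y|+d_K(x_y,\hat x_y)\le2\kappa\varepsilon. \tag{2}$$

PROOF. A post $v$ separates $a_v$ from $o$. By Lemma 1, $P_y(v)$ is within $\varepsilon$ of $d(y,v)=h_y+d_K(x_y,v)$. Thus the true position $(x_y,h_y)$ is admissible, and Lemma 3 with $\gamma=2\varepsilon$ gives (2).

We claim that the points of a cluster always have the same true foot. This holds initially, and while it holds the true positions show that step 3 is feasible. If step 4 merges the clusters of $y$ and $z$, then (2) gives
$$h_y+h_z+d_K(x_y,x_z)>D(y,z)+\tau-4\kappa\varepsilon=D(y,z)+\varepsilon\ge d(y,z).$$
By (1), $x_y=x_z$, which proves the claim. After at most $n-1$ merges the algorithm reaches step 5.

Each cluster lies in the tree hanging from its true foot. Lemma 2 therefore applies with $\sigma=2\kappa\varepsilon$, and pairs within a cluster have error at most $\tau$.

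For $y,z$ in different clusters, the output distance is $\hat h_y+\hat h_z+d_K(\hat x_y,\hat x_z)$. It is at most $D(y,z)+\tau$ because no merge is possible. By (1) and (2), it is at least $d(y,z)-4\kappa\varepsilon\ge D(y,z)-\tau$. □

### 5.3 Searching over frames

Let $q=O(\beta N)$ bound the total number of vertices and edges of the hidden frame. There are $2^{O(q\log q)}n^{q}$ choices for the combinatorial graph, the vertex $o$, the set $Z$ and the points $a_v$. Fix one choice. The edge lengths and the numbers $\eta_v$ form a vector $\theta$ of dimension at most $q$. The data need not determine $\theta$ even approximately, so we enumerate the possible runs of the algorithm instead.

Call the following quantities *basic*: the entries of $D$, the numbers $\varepsilon$, $\kappa\varepsilon$ and $\eta_v$, and the total length of any set of edges of $K$. A *short form* is a sum of at most $c_0$ basic quantities, each multiplied by $\pm1/8$, with repetition allowed. Here $c_0$ is a sufficiently large absolute constant. Short forms are affine functions of $\theta$, and there are $M=(2^qn)^{O(1)}$ of them.

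**LEMMA 5.** *Algorithm 1 can be implemented so that each of its decisions is a test of the sign of a short form. The same holds for testing whether every point of $\hat G$ is within $\varepsilon+\tau$ of $\hat f(Y)$.*

PROOF. Compute distances between vertices of $K$ by comparing all simple paths. Each such distance is basic, so each $P_y(v)$ is a short form.

For step 3, treat each cluster separately and scan the vertices and edges of $Z$ in a fixed order. On an edge with coordinate $t$, each $d_K(x,v)$ is the minimum of two functions of slopes $1$ and $-1$. Split the edge where these cross. On each resulting interval, $(x,h)$ is admissible for $y$ exactly when
$$\max\Big\{0,\max_v\big(P_y(v)-\varepsilon-d_K(x,v)\big)\Big\}\le h\le\min_v\big(P_y(v)+\varepsilon-d_K(x,v)\big).$$
Comparing each lower bound with each upper bound gives inequalities in $t$ with coefficient $0$, $\pm1$ or $\pm2$. Each involves a bounded number of basic quantities. Take the least $t$ feasible for the whole cluster, and then the least height for each member. These numbers are half-integer combinations of boundedly many basic quantities. They are recomputed from scratch after a merge, so the forms do not grow.

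Step 4 compares bounded sums of such numbers. In step 5, each $m(y,z)$ is one of the values of $w$, selected by comparisons. A distance between two vertices of $\hat G$ is a bounded signed sum of heights, values of $m$, edge coordinates and basic quantities. This covers step 6.

For the last assertion, make all points of $\hat f(Y)$ vertices. If an edge has length $\ell$ and its ends are at distances $r_1,r_2$ from $\hat f(Y)$, then its farthest point is at distance $(\ell+r_1+r_2)/2$. This is again a short form. □

PROOF OF THEOREM 1. By Lemma 5, two vectors $\theta$ that give every short form the same sign produce the same sequence of decisions. In particular, both succeed or both fail. The conditions that lengths be positive and that $\eta_v\ge0$ are also sign conditions on short forms.

A family of $M$ affine functions of at most $q$ variables has $M^{O(q)}$ realizable sign vectors. They can be listed, each with a rational witness, by adding the functions one at a time and solving linear programs. We run Algorithm 1 on every witness for every combinatorial choice. If $\varepsilon\ge\mathrm{opt}_\beta(D)$, one witness has the same signs as the hidden frame and so succeeds by Lemma 4. The number of runs is $2^{O(q^2)}n^{O(q)}$.

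Take $N=\lceil20/\delta\rceil$. Try $\varepsilon=0$ and a geometric sequence of ratio $1+1/N$ spanning $[2^{-p},\max D]$, with $p$ as in Section 3. Return the best fit found. Its error is at most
$$\Big(5+\frac8{N-1}\Big)\Big(1+\frac1N\Big)\mathrm{opt}_\beta(D)\le(5+\delta)\,\mathrm{opt}_\beta(D).\qquad\square$$

### 5.4 Bounding the Gromov-Hausdorff distance

PROOF OF THEOREM 2. Let $\varepsilon>\mathrm{dis}_\beta(D)$. Choose $G$ and a correspondence of distortion at most $\varepsilon$, and let $f(y)$ be any point paired with $y$. Then $(G,f)$ has error at most $\varepsilon$, and every point of $G$ is within $\varepsilon$ of $f(Y)$. Run Algorithm 1 on the hidden frame and write $\hat d$ for the output distance. We show that every $\xi\in\hat G$ is within $\varepsilon+\tau$ of $\hat f(Y)$.

If $\xi\in K$, choose $y$ with $h_y+d_K(x_y,\xi)\le\varepsilon$. By (2), $\hat d(y,\xi)\le\varepsilon+2\kappa\varepsilon$.

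Otherwise $\xi$ lies between some $\hat f(y)$ and the root of its tree, at a distance $s$ from $\hat f(y)$. We may assume that $s>\varepsilon$. In $G$, move from $y$ towards its foot by $s'=\min\{s-\varepsilon,h_y\}$, and choose $z\in Y$ within $\varepsilon$ of the point reached. Then
$$\hat d(y,z)\le d(y,z)+\varepsilon+\tau\le s+\varepsilon+\tau,\qquad h_z\le h_y-s'+\varepsilon .$$
If $\xi$ lies on a geodesic from $\hat f(y)$ to $\hat f(z)$, the first inequality gives $\hat d(z,\xi)\le\varepsilon+\tau$.

If it does not, then $\hat f(z)$ is a descendant of $\xi$, and $\hat d(z,\xi)=\hat h_z-(\hat h_y-s)$. When $s'=s-\varepsilon$, the second inequality and (2) bound this by $2\varepsilon+4\kappa\varepsilon=\varepsilon+\tau$. When $s'=h_y$, it is at most $\hat h_z\le\varepsilon+2\kappa\varepsilon$.

Add this covering test to step 6. By Lemma 5, the search of Section 5.3 finds a fit that passes it. Pairing each $y$ with all points within $\varepsilon+\tau$ of $\hat f(y)$ gives a correspondence of distortion at most
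$$\tau+2(\varepsilon+\tau)=(5+12\kappa)\varepsilon .$$
For $N=49$ this equals $17.5\,\varepsilon$.

It remains to choose $\varepsilon$. A one-point graph shows that $\mathrm{dis}_\beta(D)\le\max D$. Also $\mathrm{dis}_\beta(D)\ge\min_{y\ne z}D(y,z)$, since in a connected graph the closures of the sets paired with two distinct points of $Y$ must meet. Search a geometric sequence of ratio $50/49$ extending past both ends of this range, and keep the least successful $\varepsilon$. The resulting ratio is at most $17.5\cdot50/49<18$. □

**COROLLARY 1.** *Let $X$ be a compact metric space in which every point is within $r$ of the finite set $Y\subseteq X$. Let $D$ be positive off the diagonal and within $\nu$ of $d_X$ on $Y$. Then the output of Theorem 2 satisfies*
$$d_{GH}(X,\hat G)\le18\inf_{\beta_1(G)\le\beta}d_{GH}(X,G)+19\,(r+\nu/2).$$

PROOF. There is a correspondence between $X$ and $(Y,D)$ of distortion at most $2r+\nu$. Distortion is subadditive under composition. Compose once before and once after applying Theorem 2. □

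For example, draw $Y$ independently from a measure that gives each ball of radius $t$ mass at least $\min\{1,ct^b\}$. A union bound over a net gives $r=O((\log n/n)^{1/b})$ with probability at least $1-1/n$.

### 5.5 Recognizing tree-like sets

We turn to Theorem 3. Put $(b|c)_a=\frac12(D(a,b)+D(a,c)-D(b,c))$. For $a,b,c\in Y$, not necessarily distinct, define
$$\varphi_{abc}(w)=\max\{D(a,w)-(b|c)_a,\ D(b,w)-(a|c)_b\}\qquad(w\in Y).$$
We call $a$ and $b$ the *pins* of this function, and the subtracted numbers their *offsets*. The *excess* of $\varphi$ on a pair is
$$e_\varphi(y,z)=\varphi(y)+\varphi(z)-D(y,z).$$
A *portal* is a function $\varphi_{abc}$ whose excess is at least $-7\varepsilon$ for all $y,z\in Y$.

For the analysis, call $x\in G$ a *joint* of $(a,b,c)$ if it separates $a$ from $b$ and lies on geodesics from $c$ to $a$ and from $c$ to $b$. The offsets are then within $3\varepsilon/2$ of $d(a,x)$ and $d(b,x)$. Writing $\Delta_x(y,z)=d(y,x)+d(x,z)-d(y,z)\ge0$, Lemma 1 gives
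$$|\varphi_{abc}(w)-d(x,w)|\le3\varepsilon,\qquad |e_{\varphi_{abc}}(y,z)-\Delta_x(y,z)|\le7\varepsilon . \tag{3}$$
So every joint has a portal. Other portals need not correspond to points of $G$.

For a nonempty $C\subseteq Y$, pick $y_C\in C$ and run the construction of Lemma 2 with $\hat h=D(y_C,\cdot)$ and tolerance $3\varepsilon$. Reject $C$ if the construction fails or its error exceeds $3\varepsilon$. Otherwise call the tree $T_C$ and its distance $t$.

For $a,b\in C$ and $c\in Y$, the *mark* of $(a,b,c)$ is the point on the path from $a$ to $b$ in $T_C$ whose distance from $a$ is closest to $(b|c)_a$. To every $p\in T_C$ we associate the function
$$L_p(w)=\max_{y\in C}\big(D(y,w)-t(p,y)\big)\qquad(w\in Y).$$

*Definition 4.* A set of marks *serves* a portal $\varphi$ on $C$ if, for each $y\in C$, it contains a mark $p$ with
$$\|\varphi-L_p\|_\infty+t(p,y)\le\varphi(y)+37\varepsilon .$$
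The set $C$ is *good* if it is not rejected and every portal is served on $C$ by at most eight marks.

There are at most $n^3$ portals and $n^3$ marks, so goodness can be tested in polynomial time from $D$ and $\varepsilon$.

**LEMMA 6.** *Suppose that $C$ is not rejected, that $a,b\in C$, and that $x$ is a joint of $(a,b,c)$ with mark $p$. Then $|t(p,y)-d(x,y)|\le12\varepsilon$ for $y\in C$, and $|L_p(w)-d(x,w)|\le13\varepsilon$ for $w\in Y$.*

PROOF. On $C$ we have $|t-d|\le4\varepsilon$. Since $0\le d(a,x)\le d(a,b)$, the definition of the mark gives $|t(a,p)-d(a,x)|\le4\varepsilon$, and hence $|t(b,p)-d(b,x)|\le8\varepsilon$. Applying Lemma 1 in both $T_C$ and $G$ proves the first bound.

It follows that each term in $L_p(w)$ is within $13\varepsilon$ of $d(y,w)-d(y,x)$. The maximum of the latter over $y\in C$ is $d(x,w)$, by the triangle inequality and Lemma 1. □

**LEMMA 7.** *If the feet of a nonempty set $C$ lie in one arc $I$, then $C$ is good.*

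PROOF. Let $G_I$ be the union of $I$ and the trees hanging from its points. It is a tree, isometrically embedded in $G$. By Lemma 2 with $\sigma=\varepsilon$, the set $C$ is not rejected.

Let $H\subseteq G_I$ be the subtree spanned by $f(C)$. Its *nodes* are its branch points and the points of $f(C)$. Every node is a joint of a triple from $C$. For the node $f(y)$, take $(y,y,y)$. At a branch point, some direction of $H$ leads into a hanging tree and away from $K$. Take the first point of the triple in that direction and the other two in two further directions.

Let $\varphi$ be a portal with pins $a,b$ and offsets $\alpha,\alpha'$. Define a 1-Lipschitz function on $G$ by
$$\Phi=\max\{d(a,\cdot)-\alpha,\ d(b,\cdot)-\alpha'\}.$$
On $Y$ it is within $\varepsilon$ of $\varphi$.

A *cone* on $G_I$ is a function $d(q,\cdot)+\text{const}$ with apex $q\in G_I$. Paths from outside $G_I$ enter it at an end of $I$, so each of $d(a,\cdot)$ and $d(b,\cdot)$ restricts to a minimum of at most two cones. The maximum of two cones is again a cone. Indeed, either one dominates the other, or they agree at a point between their apexes, and Lemma 1 shows that this point is the apex of the maximum. Hence $\Phi$ is a minimum of at most four cones on $G_I$.

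Project each of the four apexes onto $H$. Select the projection if it is a node, and otherwise select the two nodes on either side of it. This selects at most eight nodes. Given $y\in C$, take a cone $\chi$ that attains the minimum at $y$. The path from its apex to $y$ passes through a selected node $x$, so
$$\Phi(y)=\chi(x)+d(x,y)\ge\Phi(x)+d(x,y). \tag{4}$$

We next compare $\Phi$ with $d(x,\cdot)$ at an arbitrary $w\in Y$. The Lipschitz property gives $\Phi(w)-d(x,w)\le\Phi(x)$. In the other direction, Lemma 1 provides $y'\in C$ with $d(x,w)=d(y',w)-d(y',x)$. Since $\varphi$ is a portal, $d(y',w)\le\Phi(y')+\Phi(w)+10\varepsilon$. Thus
$$d(x,w)-\Phi(w)\le\Phi(y')-d(y',x)+10\varepsilon\le\Phi(x)+10\varepsilon .$$
Let $p$ be the mark of the triple chosen for $x$. Lemma 6 now gives $\|\varphi-L_p\|_\infty\le\Phi(x)+24\varepsilon$. Together with (4),
$$\|\varphi-L_p\|_\infty+t(p,y)\le\Phi(x)+d(x,y)+36\varepsilon\le\varphi(y)+37\varepsilon.\qquad\square$$

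### 5.6 Covering the data and assembling the graph

For a set $\Psi$ of portals, let $\Gamma(\Psi,s)$ be the graph on $Y$ in which $y\ne z$ are adjacent when $e_\varphi(y,z)>s$ for all $\varphi\in\Psi$.

*Definition 5.* A *strand* is a good connected component of $\Gamma(\{\varphi,\psi\},7\varepsilon)$ for two portals $\varphi,\psi$. The *bush* of a portal $\psi$ is the union of all good components of $\Gamma(\{\psi\},21\varepsilon)$ on which a single mark serves $\psi$. The portals that define a strand or bush are its *gates*.

All strands and bushes can be listed in polynomial time.

**LEMMA 8.** *The set $Y$ is covered by at most $30\beta$ strands and bushes.*

PROOF. Suppose that the points of a set $C$ share a foot $x$. Let $\mathrm{lca}(C)$ be their lowest common ancestor in the tree hanging from $x$. It is the lowest common ancestor of some $a,b\in C$, and is therefore a joint of $(a,b,y_0)$.

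Let $Q$ be the set of all points with a given foot $x$. Let $u$ be either $\mathrm{lca}(Q)$ or a joint in $K$ with $d(u,x)\le7\varepsilon$, and let $\psi$ be its portal. We claim that the bush of $\psi$ contains $Q$.

For $y\in Q$ and $z\notin Q$ we have $\Delta_u(y,z)\le14\varepsilon$. By (3), $y$ and $z$ are not adjacent in $\Gamma(\{\psi\},21\varepsilon)$. So every component $C$ that meets $Q$ lies in $Q$, and it is good by Lemma 7. Let $c=\mathrm{lca}(C)$, and let $p$ be its mark. The point $c$ lies on a geodesic from $u$ to each $y\in C$. By (3) and Lemma 6,
$$\|\psi-L_p\|_\infty+t(p,y)\le\big(d(u,c)+16\varepsilon\big)+\big(d(c,y)+12\varepsilon\big)\le\psi(y)+31\varepsilon .$$
Thus $p$ serves $\psi$, which proves the claim.

Now consider an arc whose distinct feet are $x_1,\dots,x_r$, in order. By the claim, two bushes cover the points with foot $x_1$ or $x_r$. Suppose that $r\ge3$, and put $u=x_2$ and $v=x_{r-1}$. Each of these is a joint of a triple consisting of a point hanging from it, a point hanging from $x_1$, and a point hanging from $x_r$. Their bushes cover the points whose feet are within $7\varepsilon$ of $u$ or $v$.

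Any two remaining points of this arc have $\Delta_u,\Delta_v>14\varepsilon$. By (3), they are adjacent in the graph defined by the portals of $u$ and $v$ at threshold $7\varepsilon$. In that graph, no point with foot in $[u,v]$ is adjacent to a point with foot outside $[u,v]$, since a geodesic between them passes through $u$ or $v$. The remaining points therefore lie in one component, which is a strand by Lemma 7.

We have used at most five sets for each of at most $6\beta$ arcs. □

PROOF OF THEOREM 3. By Lemma 8, the greedy set cover algorithm finds strands and bushes $S_1,\dots,S_m$ that cover $Y$, with $m\le30\beta(1+\ln n)$.

*Construction.* Create a vertex for each gate of each $S_i$, and a copy of $T_C$ for each component $C$ of each $S_i$. Place every $y$ in its tree within the first set that contains it. Below, an edge from a gate $\varphi$ to a mark $p$ has length $\|\varphi-L_p\|_\infty$, and an edge between gates $\varphi,\psi$ has length $\|\varphi-\psi\|_\infty$.

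First join the gate of each bush to a single serving mark in each of its trees. The result is a forest. Then, for each gate $\varphi$ and each $S_i$, add the following edges.

- If $S_i$ is a strand, join $\varphi$ to at most eight marks that serve it on $S_i$.
- If $S_i$ is a bush whose gate $\psi$ is a different vertex, join $\varphi$ to $\psi$. In each component of $S_i$ that contains a pin of $\varphi$, also join $\varphi$ to at most eight serving marks.

The graph is connected. We added at most $17$ edges for each of at most $2m^2$ pairs, so it has at most $34m^2=O(\beta^2\log^2n)$ cycles. Write $\hat d$ for its distance.

*Lower bound.* Map each gate to its function and each tree point $p$ to $L_p$. In the maximum norm, this map does not expand distances within a tree or across an added edge. Hence
$$\hat d(y,z)\ge L_y(z)-L_z(z)\ge D(y,z)-3\varepsilon .$$
Here $L_y(z)\ge D(y,z)$ by definition, and $L_z(z)\le3\varepsilon$ because the tree containing $z$ has error at most $3\varepsilon$.

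*Upper bound.* We first show that every gate $\varphi$ and every $y\in Y$ satisfy
$$\hat d(\varphi,y)\le\varphi(y)+65\varepsilon . \tag{5}$$
This follows from Definition 4 unless $y$ is placed in a bush with another gate $\psi$, in a component containing neither pin of $\varphi$.

In that case let $\mu$ be the maximum of $D(a,c)-\alpha-\gamma$, over pins $a$ of $\varphi$ with offset $\alpha$ and pins $c$ of $\psi$ with offset $\gamma$. Equivalently, $\mu$ is the maximum of $\psi(a)-\alpha$ over the pins of $\varphi$. Since $\psi$ is a portal, every $w\in Y$ satisfies
$$D(a,w)-\alpha\le\psi(a)-\alpha+\psi(w)+7\varepsilon .$$
So $\varphi-\psi\le\mu+7\varepsilon$, and by symmetry $\|\varphi-\psi\|_\infty\le\mu+7\varepsilon$.

Neither pin $a$ of $\varphi$ is adjacent to $y$ in $\Gamma(\{\psi\},21\varepsilon)$, so $D(a,y)\ge\psi(a)+\psi(y)-21\varepsilon$ for both. This gives $\varphi(y)\ge\mu+\psi(y)-21\varepsilon$. Therefore
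$$\hat d(\varphi,y)\le(\mu+7\varepsilon)+(\psi(y)+37\varepsilon)\le\varphi(y)+65\varepsilon,$$
which proves (5).

Finally, take $y,z\in Y$. If they are placed in the same tree, then $\hat d(y,z)\le D(y,z)+3\varepsilon$. Otherwise, suppose that $y$ is placed in $S_i$ and $z$ in $S_j$, with $i\le j$. Then $z$ does not belong to the component of $S_i$ containing $y$, or it would have been placed in the same tree. Thus some gate $\varphi$ of $S_i$ has $e_\varphi(y,z)\le21\varepsilon$. By (5),
$$\hat d(y,z)\le\varphi(y)+\varphi(z)+130\varepsilon\le D(y,z)+151\varepsilon.\qquad\square$$

## 6. CONCLUSION AND FUTURE WORK

Constant-factor agnostic fitting extends from trees to graphs with cycles, with no assumption on edge lengths or sampling density. It is polynomial for each fixed budget, NP-hard when the budget is part of the input, and polynomial again when the budget is relaxed.

These results concern complexity, and the exponents are too large for direct use in practice. We do not know whether Theorem 1 can be achieved in time $F(\beta)\,n^{O(1)}$, or whether its ratio can be lowered to the value 3 known for trees. It is also open whether a nearly linear number of cycles suffices in Theorem 3, and whether similar guarantees hold for the total error.

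## APPENDIX

## A. HARDNESS OF PROPER FITTING

PROOF OF THEOREM 4. Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete (Colbourn [8], refining Holyer [12]). Let $R$ be an instance. Identifying one vertex from each component preserves both tripartiteness and the answer, so we may assume that $R$ is connected. Let it have vertex set $Y$, with $n$ vertices and $m$ edges.

Let $D$ be twice the graph distance of $R$, and put $\beta=2m/3-n+1$. We show that $R$ has a triangle partition if and only if $D$ has an exact fit with at most $\beta$ cycles. In particular, the answer is negative when $\beta$ is not a nonnegative integer, and the case $\beta=0$ is decided by Lemma 2. This leaves the instances with $\beta\ge1$.

Given a partition, replace each triangle by a new vertex joined to its three corners by edges of length one. This graph realizes $D$ exactly. It has $m$ edges and $n+m/3$ vertices, hence $\beta$ cycles.

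Conversely, let $(G,f)$ be an exact fit with at most $\beta$ cycles. For each edge $uv$ of $R$, choose the midpoint of a geodesic from $f(u)$ to $f(v)$. Let $X$ be the set of chosen points. For $x\in X$, put
$$W_x=\{u\in Y:d_G(f(u),x)=1\}.$$
Each $W_x$ is a clique of $R$, so it has two or three elements. These cliques cover all edges of $R$.

For each $u$, take a shortest-path tree $A_u$ in $G$ from $f(u)$ to the points $x$ with $u\in W_x$. Every other point of $A_u$ is at distance less than one from $f(u)$. Distinct data points are at distance at least two, so two such trees can meet only in $X$. Their union is connected because $R$ is connected. It is obtained from $n$ disjoint trees by identifying $|W_x|$ points for each $x$. Counting its cycles gives
$$\beta\ \ge\ \beta_1(G)\ \ge\ \sum_{x\in X}(|W_x|-1)-n+1\ \ge\ \frac23\sum_{x\in X}\binom{|W_x|}{2}-n+1\ \ge\ \frac{2m}{3}-n+1\ =\ \beta .$$
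All these inequalities are therefore equalities. The third forces every $W_x$ to be a triangle, and the fourth forces every edge of $R$ to be covered exactly once. □
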